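# Two-Way Mining of All Itemsets and Bounded-Width Rule Sets under Per-Item Local Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data miner collects one report from each of many data providers. Each provider holds an independent random transaction over $n$ items, and its report must be $\varepsilon$-differentially private with respect to every single item. We show that a miner who sends guidance to the providers can estimate the supports of all $2^n$ itemsets within $\alpha$ from $(n/\alpha)^{\mathrm{polylog}\,n}$ reports, for fixed $\varepsilon$ and any data distribution. For each fixed $w$, a bound of the same form covers every set of rules with at most $w$ items per rule. Without guidance the latter task is nearly exponentially hard: for every $\delta>0$ there is a $w$ for which accuracy $1/4$ requires $\exp(n^{1-\delta})$ reports, when $\varepsilon\le1$ and $n$ is large. These bounds count providers. The computation in our scheme takes exponential time.

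## 1 Introduction

This paper studies association rule mining in a system with one data miner and many data providers, each holding one private transaction. Early solutions let every provider apply a fixed randomization operator [2, 3]. Zhang, Wang and Zhao [1] attributed the weakness of these operators on long transactions and itemsets to one-way communication. They proposed that the miner send *perturbation guidance* computed from earlier reports, and they measured disclosure item by item.

Their proposal raises a basic question: how much can guidance gain when every item has a worst-case privacy guarantee? We show that it can reduce a nearly exponential number of providers to a quasi-polynomial one. Fix the per-item privacy level $\varepsilon\le1$, and let $\alpha$ be the allowed error in support.

- With guidance, $(n/\alpha)^{O(\log^5 n)}$ providers suffice for all itemsets of all lengths. No assumption is made on transaction size, rank, or the number of frequent itemsets. The best earlier bounds we know in this local model are exponential in $n^{1/3}$.
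- For fixed $w$, $(n/\alpha)^{(\log n)^{O(w^2)}}$ providers suffice for all rule sets of width $w$, that is, all $w$-CNF queries. The best earlier bound we know is exponential in $n^{w/(w+1)}$.
- For every $\delta>0$, there is a constant width at which all one-way protocols need $\exp(n^{1-\delta})$ providers for $\alpha=1/4$ and large $n$.
- For $\alpha=1/n$, a quasi-polynomial number of providers is necessary even with guidance.

The main new tool is a purely differentially private substitute for a random subsample of a transaction. It approximately preserves any collection of statistics that is stable under subsampling and under small edits. The statistics need not be linear.

Sect. 2 gives the models and reviews earlier approaches. Sect. 3 describes the protocol and its components. Sect. 4 states and proves the theorems. Sect. 5 discusses overhead, and Sect. 6 concludes.

## 2 Approaches

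We first fix the models of data and miners. We then review the randomization approach and its limits, and outline the new approach.

### 2.1 Model of Data and Transactions

Let $I$ be a set of $n\ge2$ items. The transactions $t_1,\dots,t_m\subseteq I$ are independent draws from an unknown distribution $\mathcal D$. Fixed databases are treated in Sect. 5.

Each item $a$ gives two *literals*, "$a$ is present" and "$a$ is absent". Put $N=2n$, and represent $t$ by its set $x(t)\subseteq[N]$ of true literals. A *pattern* is a set $\tau\subseteq[N]$. We write $\chi_\tau(x)=1$ if $\tau\subseteq x$, and $\chi_\tau(x)=0$ otherwise.

A *rule set* of width $w$ is a family $G$ of forbidden patterns, each of size at most $w$. Define

$$f_G(x)=\prod_{\tau\in G}(1-\chi_\tau(x)),\qquad supp(G)=\mathbb E_{t\sim\mathcal D}\,f_G(x(t)).$$

An itemset of any length is a rule set of width one, which forbids the absence of each of its items. An association rule $A\Rightarrow a$ forbids one pattern of size $|A|+1$. Thus the support of a set of association rules is the probability that a transaction obeys all of them.

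The *packing number* $h_G(x)$ is the largest number of pairwise disjoint nonempty patterns of $G$ contained in $x$. It changes by at most one when an element is added to or removed from $x$.

### 2.2 Model of Data Miners

The miner contacts each provider once and specifies a randomizer $R$ with a countable range. The provider returns $R(t)$.

In a *one-way* protocol, all randomizers are chosen before any report arrives. They may differ between providers and depend on shared random coins. In a *two-way* protocol, they may also depend on earlier reports.

### 2.3 Randomization Approach

The standard operator flips each item independently, as in MASK [3]. Recovering a support from such reports is an instance of noisy population recovery. At a fixed noise rate and fixed small accuracy, this takes $\exp(\Theta(n^{1/3}))$ reports [6, 7].

Protocols that protect the whole transaction also protect each item. For these, the agnostic learner of Diakonikolas, Kane and Ren [8], combined with the reductions in [9, 10], estimates all itemset supports from $2^{\tilde O(n^{1/3})}$ providers at fixed accuracy. For fixed width $w$, Sherstov's approximating polynomials [11] give $2^{\tilde O(n^{w/(w+1)})}$. Interaction is known to help for several learning problems under whole-record privacy [10, 12, 13].

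### 2.4 Problems of Randomization Approach

Low-degree polynomials in $x$ can be estimated from noisy copies of $x$. However, such a polynomial can test whether a count is zero only when the count is known to be small. The miner therefore needs a private indication of which rule sets a transaction violates many times.

The closest tool is the relative-error release of Ghazi et al. [14]. It handles linear queries, and its polylogarithmic additive error is obtained under approximate privacy. Fitzsimons [15] attains the optimal square-root additive error for linear queries under pure privacy. Neither result applies to rule sets of width two or more, where one item can take part in many violations.

### 2.5 Our New Approach

Besides a noisy copy of $x$, each provider sends $w$ private *surrogates* of $x$. The guidance tunes them to the rule sets whose supports are still unknown. For nearly every such $G$, a surrogate tells the miner either that $G$ is violated or that $h_G(x)$ is small. In the second case, a low-degree polynomial reduces $G$ to rule sets of smaller width. This yields upper and lower bounds on each support, and each round settles half of the remaining rule sets.

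The surrogate uses the exponential mechanism [16]. The use of subsamples as synopses comes from Blum, Ligett and Roth [17], and the successive narrowing of candidate synopses comes from the median mechanism [18]. Other borrowed ideas are credited where they occur.

## 3 Communication Protocol and Related Components

Fix $0<\varepsilon\le1$ and $w\ge1$, and put

$$\varepsilon_0=\frac{\varepsilon}{4w},\qquad p=\frac{\varepsilon_0}{6\ln N},\qquad D=2\lceil\log_2(N\log_2N)\rceil .$$

Let $x_p$ denote the random subset of $x$ that keeps each element independently with probability $p$.

### 3.1 The Communication Protocol

The guidance consists of $w$ pseudometrics $\rho_1,\dots,\rho_w$ on the subsets of $[N]$. A provider holding $x$ acts as follows.

> **P1.** Receive $\rho_1,\dots,\rho_w$.
>
> **P2.** Independently for each $j$, run Algorithm Surrogate on $(x,\rho_j)$ to obtain $y_j$. Put $Y=(y_1,\dots,y_w)$.
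>
> **P3.** Flip each of the $N$ bits of $x$ independently with probability $\phi=1/(1+e^{\varepsilon/4})$, obtaining $\tilde x$.
>
> **P4.** Send $(Y,\tilde x)$.

The miner puts $\hat x_i=(\tilde x_i-\phi)/(1-2\phi)$. Rule sets that contain the empty pattern have support zero. There are at most $2^{N^w}$ other rule sets of width $w$, and all of them are initially *open*. While any is open, the miner repeats the following round, at most $N^w+1$ times.

> **M1.** Compute guidance from the uniform distribution on the open rule sets, and send it to $m_0$ new providers.
>
> **M2.** For each open $G$, average $P^+_{G,Y}(\hat x)$ and $P^-_{G,Y}(\hat x)$ over their reports.
>
> **M3.** If the first average minus the second is at most $\alpha$, close $G$ and output the midpoint of the two averages.

The guidance, the polynomials $P^\pm_{G,Y}$ and the batch size $m_0$ are constructed in Sect. 4.3.

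### 3.2 Related Components

**Smoothing.** For a distribution $Q$ on subsets of $[N]$, let $\mathcal SQ$ be the law of a draw from $Q$ after each bit is flipped independently with probability $1/N$. For all $s$, and all $s'$ differing from $s$ in one element,

$$\mathcal SQ(s)\ge Q(s)/4,\qquad \mathcal SQ(s)\ge N^{-N},\qquad \mathcal SQ(s)\le N\,\mathcal SQ(s').\tag{1}$$

The probability of at least $k$ flips is at most $1/k!$.

**Covers.** The next lemma is a form of Seymour's region growing [19]. Diameters refer to a given pseudometric $\rho$.

**Lemma 1.** *If $Q(s)\ge N^{-N}$ for all $s$, there is a family $\mathcal C(Q)$ of nonempty sets of diameter at most $D$ such that every set of diameter at most $1$ lies in some member, and*

$$\sum_{A\in\mathcal C(Q)}Q(A)^2\le1 .$$

*Proof.* By induction on $|S|$, we cover every nonempty set $S$ of points in this way with total at most $Q(S)^2$. If $S$ has diameter at most $D$, take $\{S\}$.

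Otherwise put $J=D/2$. Two points of $S$ have disjoint closed balls of radius $J$, and one of these balls carries at most half of the mass of $S$. Let $B_j$ be the part of $S$ within distance $j$ of its center, and put $q_j=Q(B_j)/Q(S)$. Some $j\in\{0,\dots,J-1\}$ satisfies $q_{j+1}^2\le q_j$, since otherwise

$$q_0<q_J^{2^J}\le2^{-2^J}\le N^{-N}.$$

A subset of $S$ of diameter at most $1$ lies in $B_{j+1}$ or in $S\setminus B_j$. Both are nonempty proper subsets of $S$, and $q_{j+1}^2+(1-q_j)^2\le1$. Apply the induction hypothesis to both. ∎

**The surrogate.** A *state* is a pair $(A,Q)$, where $A$ has diameter at most $D$ and $Q$ is the smoothing of a distribution supported on $A$. Start from the state with $A=\{\emptyset\}$. One *move* from $(A,Q)$ picks $A'\in\mathcal C(Q)$ with probability proportional to $Q(A')^2$ and goes to

$$\big(A',\ \mathcal S(Q(\cdot\mid A'))\big).$$

Stop with probability $1/2$ before each move, and let $\pi$ be the law of the final state. It has countable support and does not depend on $x$.

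> **Algorithm Surrogate** $(x,\rho)$
>
> 1. Put $\Phi_x(A,Q)=\exp\big(3\,\mathbb E\ln Q(x_p)\big)$, where the expectation is over the subsample.
> 2. Draw a state $(A,Q)$ with probability proportional to $\pi(A,Q)\,\Phi_x(A,Q)$.
> 3. Output the lexicographically first $y\in A$.

## 4 Analysis on Accuracy and Privacy

We define the two metrics, state the results, and then prove them in order.

### 4.1 Metrics and Main Results

**Definition 1.** A protocol is *$\alpha$-accurate* for a class of rule sets if, for every $\mathcal D$, with probability at least $2/3$ it estimates all their supports within $\alpha$.

**Definition 2.** A protocol is *$\varepsilon$-private per item* if every randomizer it can specify satisfies $\Pr[R(t)=o]\le e^\varepsilon\Pr[R(t')=o]$ for every output $o$ and all $t,t'$ differing in one item.

Definition 2 is the local form of per-attribute, or Hamming-metric, differential privacy [4, 5]. It protects any $h$ items jointly at level $h\varepsilon$. It is weaker than protecting the whole transaction at level $\varepsilon$.

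**Theorem 1.** *There is an absolute constant $C$ such that, for $n\ge2$, $w\ge1$, $0<\varepsilon\le1$ and $0<\alpha\le1/2$, the protocol of Sect. 3 is $\varepsilon$-private per item and $\alpha$-accurate for all rule sets of width $w$. It succeeds with probability at least $0.9$ and uses*

$$m\le(n/\alpha)^{(2w\ln n/\varepsilon)^{Cw^2}}$$

*providers. For $w=1$ and fixed $\varepsilon$, it uses $(n/\alpha)^{O(\log^5n)}$ providers.*

The *approximate degree* of a Boolean function is the least degree of a real polynomial within $1/3$ of it on the whole cube.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that some width-$w$ CNF on $k$ variables has approximate degree $d\ge1$, and that $n\ge Ck^2\ln^2(2k)/d$. Then every one-way protocol that is $1$-private per item and $1/4$-accurate for rule sets of width $w$ uses at least $e^d/12$ providers.*

For every $\delta'>0$, Sherstov [25] constructs CNFs of constant width on $k$ variables with approximate degree $\Omega(k^{1-\delta'})$. Hence, for every $\delta>0$, there is a width at which one-way protocols need $\exp(n^{1-\delta})$ providers for large $n$. At that width, Theorem 1 needs only $\exp(\mathrm{polylog}\,n)$.

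**Theorem 3.** *Let $\alpha\le1/4$, $s=\lfloor\log_2(1/\alpha)\rfloor-1$ and $n\ge2s$. Every two-way protocol that is $1$-private per item and $\alpha$-accurate for all itemsets uses at least $\frac13\big(\lfloor n/(2s)\rfloor/e^2\big)^{s/2}$ providers.*

For $\alpha=1/n$, this bound is $n^{\Omega(\log n)}$.

### 4.2 Proof of Theorem 1: Privacy

Let $x$ and $x'$ differ in one literal. Their subsamples can be coupled to differ in one element with probability $p$ and to agree otherwise. By (1),

$$|\ln\Phi_x-\ln\Phi_{x'}|\le3p\ln N$$

on every state. The logarithms of the normalizing constants obey the same bound. So the probability of each output of Algorithm Surrogate changes by a factor of at most $e^{6p\ln N}=e^{\varepsilon_0}$.

Steps P2 and P3 therefore cost $\varepsilon/4$ each per literal. One item changes two literals, for a total of $\varepsilon$. This holds for any guidance, including guidance from a dishonest miner. ∎

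### 4.3 Proof of Theorem 1: Accuracy

We use two published results.

**Fact A** (Talagrand's inequality [23, Sect. 7.7]). Let $X$ be a nonnegative integer function of independent coins that changes by at most one when one coin changes. Suppose that, for each integer $b$, whenever $X\ge b$ the values of some at most $wb$ coins certify this. Then, for integers $0\le a<b$,

$$\Pr[X\le a]\Pr[X\ge b]\le e^{-(b-a)^2/(4wb)}.$$

Since $(b-a)^2/b\ge(\sqrt b-\sqrt a)^2$, an integer median $\mu$ of $X$ satisfies

$$\Pr\big[|\sqrt X-\sqrt\mu|\ge r\big]\le4e^{-r^2/(4w)}\qquad(r>0).\tag{2}$$

**Fact B** ([24], after symmetrization). There is a constant $C_0\ge1$ such that, for every integer $R\ge1$ and real $\ell\ge1$, some real polynomial $q$ of degree at most $C_0\sqrt{R\ell}$ satisfies $|q(j)-\mathbf 1[j=0]|\le e^{-\ell}$ for $j=0,\dots,R$.

#### The surrogate resembles a subsample

**Lemma 2.** *Suppose that $V$ has $\rho$-diameter at most $1$ and $\Pr[x_p\notin V]\le N^{-2}$. Let $y$ be the output of Algorithm Surrogate, and let $k\ge1$ be an integer. With probability at least $1-e^8/k!$, there are $z,z'\subseteq[N]$ with*

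$$\rho(y,z)\le D,\qquad |z\triangle z'|<k,\qquad \rho(z',v)\le D\ \text{ for all }v\in V.$$

*Proof.* For each state $(A,Q)$, choose $A'\in\mathcal C(Q)$ containing $V$, and put $Q'=\mathcal S(Q(\cdot\mid A'))$. For $s\in V$, (1) gives $Q'(s)\ge Q(s)/(4Q(A'))$. For every $s$ it gives

$$Q'(s)\ge N^{-N}\ge N^{-2N}Q(s)/Q(A').$$

Therefore

$$\mathbb E\ln Q'(x_p)\ge\mathbb E\ln Q(x_p)-\ln Q(A')-\ln4-\frac{2\ln N}{N},$$

and so $\Phi_x(A',Q')\ge e^{-7}Q(A')^{-3}\,\Phi_x(A,Q)$.

By Lemma 1, the move to $(A',Q')$ has probability at least $Q(A')^2$. Let $\mathcal T$ be the transition kernel of one move. The stopping rule gives $\pi\ge\frac12\pi\mathcal T$. Hence

$$\sum_{(A,Q)}\pi(A,Q)\Phi_x(A,Q)\ \ge\ \frac{e^{-7}}2\sum_{(A,Q)}\frac{\pi(A,Q)\Phi_x(A,Q)}{Q(A')}.$$

Thus the state drawn by the algorithm satisfies $\mathbb E[1/Q(A')]\le e^8$.

If the Hamming distance between $A$ and $A'$ is at least $k$, then $Q(A')\le1/k!$, because $Q$ is the smoothing of a distribution on $A$. By Markov's inequality, this has probability at most $e^8/k!$. Otherwise take a closest pair $z\in A$, $z'\in A'$. ∎

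#### The surrogate detects many violations

Put $K=240\,w(4D+2)^2p^{-w}$. This number does not depend on the confidence parameter $b$ below, which is essential in Lemma 4.

**Lemma 3.** *Let $b\ge\ln N$, and let $\nu$ be a distribution on rule sets of width $w$. There are a pseudometric $\rho$ and a labelling of every such rule set as* heavy *or* light*, determined by the surrogate $y$, with the following property. Call $G$* misjudged *if it is heavy and $h_G(x)=0$, or if it is light and $h_G(x)>Kb$. Then, for every $x$,*

$$\Pr_{y,\ G\sim\nu}[G\text{ is misjudged}]\le2e^{-b}.$$

*Proof.* Put $r=\sqrt{24wb}$ and $\Delta=(4D+2)r$. Label $G$ heavy if $h_G(y)>\Delta^2$.

Draw $\lceil2Ne^b\rceil\le e^{3b}$ rule sets from $\nu$. If a pair $(x,y)$ misjudges more than $e^{-b}$ of the mass of $\nu$, the sample contains no misjudged rule set with probability at most $e^{-2N}$. There are only $4^N$ pairs. So some list $\mathcal F$ of this size contains a misjudged rule set for every such pair. It suffices to show that, with probability at least $1-e^{-b}$, no member of $\mathcal F$ is misjudged.

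Define

$$\rho(s,s')=\frac1{2r}\max_{G\in\mathcal F}\big|\sqrt{h_G(s)}-\sqrt{h_G(s')}\big|.$$

Fix $x$, and let $\mu_G$ be an integer median of $h_G(x_p)$. Let $V$ consist of all $s$ with $|\sqrt{h_G(s)}-\sqrt{\mu_G}|\le r$ for every $G\in\mathcal F$. Its diameter is at most $1$. Fact A applies to $h_G(x_p)$, so (2) gives

$$\Pr[x_p\notin V]\le4e^{3b}e^{-6b}\le N^{-2}.$$

Apply Lemma 2 with $k=\lceil b\rceil+8$. Here $k!\ge e^k$ and $\sqrt k\le r$. With probability at least $1-e^{-b}$, every $G\in\mathcal F$ therefore satisfies

$$\big|\sqrt{h_G(y)}-\sqrt{\mu_G}\big|\le2rD+\sqrt k+2rD+r\le\Delta .$$

If such a $G$ is heavy, then $h_G(x)\ge\mu_G>0$. If it is light, then $\mu_G\le4\Delta^2$, and (2) gives

$$\mathbb E\,h_G(x_p)\le2\mu_G+2\,\mathbb E\big(\sqrt{h_G(x_p)}-\sqrt{\mu_G}\big)^2\le8\Delta^2+32w\le10\Delta^2 .$$

Each pattern of a maximum packing survives in $x_p$ with probability at least $p^w$. Hence $h_G(x)\le10\Delta^2p^{-w}=Kb$. ∎

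#### Reducing the width

Put $\kappa=5/\varepsilon$, $L=\ln(N\kappa)$ and $\Lambda=250\,C_0^2Kw^2L^2$. We identify a function on $\{0,1\}^N$ with its multilinear polynomial $P=\sum_\tau c_\tau\chi_\tau$, and define

$$\|P\|=\sum_\tau|c_\tau|\,\kappa^{|\tau|}.$$

This norm is submultiplicative. Given $x$, the $\hat x_i$ are independent, have means $x_i$, and satisfy $|\hat x_i|\le\kappa$. Therefore

$$\mathbb E\,P(\hat x)=P(x),\qquad |P(\hat x)|\le\|P\|.\tag{3}$$

**Lemma 4.** *Let $0\le j\le w$ and $\ell\ge\ln N$, and let $\nu$ be a distribution on rule sets of width $j$. There are $j$ pseudometrics, with resulting surrogates $Y$, and polynomials $P_{G,Y}$ such that $\|P_{G,Y}\|\le\exp(\Lambda^j\ell)$ for all $G$ and $Y$, and, for every $x$,*

$$\mathbb E_{Y,\ G\sim\nu}\big(P_{G,Y}(x)-f_G(x)\big)^2\le e^{-2\ell}.$$

*Proof.* We use induction on $j$. If $j=0$ or $\emptyset\in G$, then $f_G$ is constant and we take $P_{G,Y}=f_G$.

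For any other $G$, fix a linear order on patterns. For $\tau\in G$, put

$$G_\tau=\{\tau'\setminus\tau:\ \tau'\in G,\ \tau'<\tau,\ \tau'\cap\tau\neq\emptyset\},$$

which has width $j-1$. Define

$$W_G(x)=\sum_{\tau\in G}\chi_\tau(x)f_{G_\tau}(x).$$

This counts the patterns of $G$ in $x$ that meet no earlier pattern of $G$ in $x$, as in Luby's local-minimum rule [20]. The counted patterns are pairwise disjoint, and the first pattern of $G$ in $x$ is always counted. Thus

$$W_G(x)\le h_G(x),\qquad f_G(x)=\mathbf 1[W_G(x)=0].\tag{4}$$

Choose

$$d=\lceil24C_0^2KwL\ell\rceil,\qquad b=12wdL,\qquad \ell'=5wdL,\qquad \Gamma=e^{3wdL}.$$

Then $wdL\ge\ell$ and $\ell'\le\Lambda\ell/2$. Apply Fact B with range $R=\lfloor Kb\rfloor$ and error $e^{-2\ell}$. The resulting polynomial $q$ has degree at most $C_0\sqrt{24KwdL\ell}\le d$.

Write $q(W)=\sum_{i\le d}c_i\binom Wi$. The coefficient $c_i$ is the $i$th finite difference of $q$ at zero, and $d\le R$, so $|c_i|\le2^{i+1}$. For $S\subseteq G$, let $\tau_S=\bigcup_{\tau\in S}\tau$ and $G_S=\bigcup_{\tau\in S}G_\tau$. The rule set $G_S$ still has width $j-1$, and

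$$q(W_G(x))=\sum_{S\subseteq G,\ |S|\le d}c_{|S|}\,\chi_{\tau_S}(x)\,f_{G_S}(x).\tag{5}$$

Since $|G|\le N^w$,

$$\sum_{|S|\le d}|c_{|S|}|\,\kappa^{|\tau_S|}\le\sum_{i\le d}\frac{2^{i+1}}{i!}(N\kappa)^{wi}\le2e^2e^{wdL}\le\Gamma.\tag{6}$$

Define $\nu'$ by drawing $G\sim\nu$ and returning $G_S$ with probability $|c_{|S|}|/\Gamma$ for each $S$ in (5). With the remaining probability, or if $\emptyset\in G$, return the empty rule set. Apply the induction hypothesis to $(\nu',\ell')$, obtaining $Y'$ and polynomials $P'$. Apply Lemma 3 to $(\nu,b)$, obtaining $y$. Put $Y=(y,Y')$.

If $G$ is heavy, let $P_{G,Y}=0$. If $G$ is light, let $P_{G,Y}$ be the right side of (5) with each $f_{G_S}$ replaced by $P'_{G_S,Y'}$. By (6),

$$\|P_{G,Y}\|\le\Gamma\exp(\Lambda^{j-1}\ell')\le\exp(2\Lambda^{j-1}\ell')\le\exp(\Lambda^j\ell).$$

Let $P^*$ be the same polynomial before the replacement. The root mean square error has three parts.

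1. When $G$ is not misjudged, (4) gives $|P^*(x)-f_G(x)|\le e^{-2\ell}$.
2. When $G$ is misjudged, (6) gives $|P^*(x)-f_G(x)|\le2\Gamma$. This contributes at most $2\Gamma\sqrt{2e^{-b}}\le e^{-2\ell}$.
3. By (6) and the Cauchy–Schwarz inequality, the replacement contributes at most $\Gamma e^{-\ell'}\le e^{-2\ell}$.

The sum is at most $3e^{-2\ell}\le e^{-\ell}$. ∎

#### Closing the open rule sets

Lemma 4 is accurate on average over $G$, but the miner must know which estimates to trust. We use the conversion from approximators to sandwiching polynomials due to Bazzi and Razborov [21, 22].

Let $G_{<\tau}$ consist of the patterns of $G$ that precede $\tau$. Then

$$f_G=1-\sum_{\tau\in G}\chi_\tau f_{G_{<\tau}}.$$

Define $\nu$ by drawing a uniform open $G$ and returning each $G_{<\tau}$, $\tau\in G$, with probability $N^{-w}$. With the remaining probability, return the empty rule set. The guidance in Step M1 is given by Lemma 4 for this $\nu$, with $j=w$ and $\ell=2w\ln(N/\alpha)$. Put

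$$u=1-\sum_{\tau\in G}\chi_\tau P_{G_{<\tau},Y},\qquad c=\sum_{\tau\in G}\chi_\tau,\qquad P^+_{G,Y}=u^2,\qquad P^-_{G,Y}=(1-c)u^2 .$$

If $f_G(x)=1$, then $u(x)=1$ and $c(x)=0$. Otherwise $c(x)\ge1$. So, for every $x$ and $Y$,

$$P^-_{G,Y}\le f_G\le P^+_{G,Y},\qquad P^+_{G,Y}-P^-_{G,Y}=c\,(u-f_G)^2 .$$

By the Cauchy–Schwarz inequality, this gap is at most

$$N^{2w}\sum_{\tau\in G}\big(P_{G_{<\tau},Y}-f_{G_{<\tau}}\big)^2 .$$

Its mean over $t$, $Y$ and a uniform open $G$ is therefore at most $N^{3w}e^{-2\ell}\le\alpha/4$. Hence at least half of the open rule sets have expected gap at most $\alpha/2$.

Moreover,

$$\|P^\pm_{G,Y}\|\le8\exp(3wL+2\Lambda^w\ell)\le M,\qquad\text{where } M=\exp(3\Lambda^w\ell).$$

Take $m_0=\lceil C_1M^2N^w/\alpha^2\rceil$ for a large absolute constant $C_1$. Each round uses fresh providers. By (3), Hoeffding's inequality and a union bound, with probability at least $0.9$ every average in Step M2, in every round, is within $\alpha/4$ of its expectation given the earlier rounds.

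On this event, every output has error at most $3\alpha/4$, and every round closes at least half of the open rule sets. None remains after $N^w+1$ rounds. The number of providers is at most

$$(N^w+1)\,m_0=(N/\alpha)^{O(w\Lambda^w)}.$$

Finally, $\Lambda\le(2w\ln n/\varepsilon)^{O(w)}$. For $w=1$ and fixed $\varepsilon$, we have $\Lambda=O(\log^5n)$. This proves Theorem 1. ∎

### 4.4 Proof of Theorem 2

Moment matching is a standard route to one-way lower bounds [13], and complex analysis was used for independent flips in [6, 7]. The next lemma makes the complex argument available for every per-item private randomizer.

Encode transactions in $\{\pm1\}^n$, with $+1$ for presence. Fix a randomizer that is $1$-private per item and one of its possible outputs $o$. Put $g(t)=\Pr[R(t)=o]>0$, and extend $g$ multilinearly to $\mathbb C^n$. Let $z_1,\dots,z_n$ be independent, equal to $+1$ and $-1$ with probability $1/16$ each, and equal to $0$ otherwise.

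**Lemma 5.** *If $\theta\in\mathbb C^n$ and $|\theta_i-1|\le r\le1$ for all $i$, then*

$$\mathbb E_z|g(\theta_1z_1,\dots,\theta_nz_n)|\le e^{nr^2/2}g(0).$$

*Proof.* Let $v$ be uniform on $\{\pm1\}^n$ and independent of $z$. Put

$$\Psi_i=\mathbb E\,\frac{|g(\theta_1z_1,\dots,\theta_iz_i,v_{i+1},\dots,v_n)|^2}{g(z_1,\dots,z_i,v_{i+1},\dots,v_n)},$$

so that $\Psi_0=g(0)$. Fix all coordinates except the $i$th. As functions of that coordinate $s$, the expression inside the absolute value is $A+Bs$, and the denominator is a positive multiple of $1+\beta s$. Privacy gives $|\beta|\le\tanh(1/2)<1/2$. Up to that positive multiple, the contributions to $\Psi_{i-1}$ and $\Psi_i$ are

$$|A|^2+\frac{|B-\beta A|^2}{1-\beta^2}\qquad\text{and}\qquad|A|^2+\frac{|\theta_iB-\beta A|^2}{8(1-\beta^2)}.$$

Since $|\theta_i|\le2$, we have $|\theta_iB-\beta A|^2\le8|B-\beta A|^2+2r^2\beta^2|A|^2$. Hence $\Psi_i\le(1+r^2)\Psi_{i-1}$. The lemma follows from the Cauchy–Schwarz inequality and $\mathbb E\,g(z)=g(0)$. ∎

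Let $F$ be the given CNF. By linear programming duality, there are distributions $\mu_0,\mu_1$ on $\{0,1\}^k$ that agree on all polynomials of degree less than $d$ and satisfy $\mathbb E_{\mu_1}F-\mathbb E_{\mu_0}F>2/3$.

Give each of the $2k$ literals of $F$'s variables its own block of $n_0=\lfloor n/(2k)\rfloor$ items. Put $\eta=40\ln(40k)/n_0$. Since $d\le k$, a large enough $C$ ensures

$$n_0\ge800\ln(4k),\qquad8\eta\le1,\qquad32n\eta^2\le d .$$

For $\xi\in\{0,1\}^k$, let $a_i(\xi)\in\{0,1\}$ be the value of the literal whose block contains item $i$, with $a_i=0$ for unused items. For $j=0,1$, define $\mathcal D_{z,j}$ by drawing $\xi\sim\mu_j$ and then independent coordinates with means $(1-\eta a_i(\xi))z_i$.

*The supports differ.* Let $B_\lambda$ be the set of items with $z_i=1$ in the block of literal $\lambda$. By the Chernoff bound, with probability at least $1-2ke^{-n_0/800}\ge1/2$, every $B_\lambda$ has size at least $n_0/20$. Fix such a $z$.

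If $\lambda$ is false at $\xi$, all of $B_\lambda$ is present. If $\lambda$ is true, all of $B_\lambda$ is present with probability at most $e^{-\eta n_0/40}=1/(40k)$. For each forbidden pattern of $F$, and each choice of one item from $B_\lambda$ for every literal $\lambda$ in it, forbid the joint absence of the chosen items.

The resulting rule set has width $w$ and agrees with $F(\xi)$ with probability at least $39/40$. Its supports under $\mathcal D_{z,0}$ and $\mathcal D_{z,1}$ thus differ by more than $1/2$. For a $1/4$-accurate protocol, the two transcript distributions must be at total variation distance at least $1/3$.

*The reports are close.* Expand

$$g\big(((1-\zeta\eta a_i(\xi))z_i)_{i\le n}\big)=\sum_l\zeta^l\,g_l(z,\xi).$$

The coefficient $g_l$ has degree at most $l$ in $\xi$. Lemma 5 with $r=8\eta$, together with Cauchy's formula on the circle $|\zeta|=8$, gives

$$\mathbb E_z|g_l(z,\xi)|\le8^{-l}e^dg(0).$$

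The probability of the output $o$ under $\mathcal D_{z,j}$ is $\mathbb E_{\xi\sim\mu_j}\sum_lg_l(z,\xi)$. The terms with $l<d$ are the same for $j=0$ and $j=1$. Sum the remaining terms over all outputs, noting that the values $g(0)$ sum to one. The expected total variation distance of one report is then at most

$$\sum_{l\ge d}8^{-l}e^d\le2e^{-d}.$$

In a one-way protocol, the randomizers are independent of $z$, and the reports are independent given $z$ and the shared coins. Hence $2me^{-d}\ge\frac12\cdot\frac13$. ∎

### 4.5 Proof of Theorem 3

We adapt the planted-parity argument for statistical queries [26]. Put $k=\lfloor n/(2s)\rfloor$, and index $2sk$ of the items by $(j,a,c)\in[s]\times[k]\times\{\pm1\}$. Under $\mathcal D_0$, a transaction contains all items except one independent uniform item $(j,a_j,c_j)$ for each $j$.

For uniform $\sigma\in\{\pm1\}^{s\times k}$, put $\psi_\sigma(t)=\prod_jc_j\sigma_{j,a_j}$. Let $\mathcal D^\pm_\sigma$ have density $1\pm\psi_\sigma$ with respect to $\mathcal D_0$. The itemset $\{(j,a,c):c\,\sigma_{j,a}=-1\}$ has support $2^{1-s}\ge4\alpha$ under $\mathcal D^+_\sigma$ and support zero under $\mathcal D^-_\sigma$.

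Any two of these transactions differ in at most $2s$ items. So each output probability $g(t)$ is at most $e^{2s}\,\mathbb E_{\mathcal D_0}g$. The products $\prod_j\sigma_{j,a_j}$ are orthonormal, and hence

$$\mathbb E_\sigma\big(\mathbb E_{\mathcal D_0}[g\psi_\sigma]\big)^2\le k^{-s}\,\mathbb E_{\mathcal D_0}g^2\le(e^2/k)^s\big(\mathbb E_{\mathcal D_0}g\big)^2 .$$

Thus, for either sign, one report under $\mathcal D^\pm_\sigma$ has expected total variation distance at most $\frac12(e^2/k)^{s/2}$ from one under $\mathcal D_0$.

Replace the providers' distribution by $\mathcal D_0$ one at a time, starting with the first. At each step, the randomizer of the replaced provider depends only on reports under $\mathcal D_0$, so it is independent of $\sigma$. Doing this for both signs gives $1/3\le m(e^2/k)^{s/2}$. ∎

## 5 Implementation

**Communication.** A report has $2n(w+1)$ bits. Each pseudometric in the guidance is specified by a scale and a list of at most $M^2$ rule sets. For fixed $w$ and $\varepsilon$, the guidance therefore has size $(n/\alpha)^{\mathrm{polylog}\,n}$. Mining all itemsets takes at most $2n+1$ rounds.

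**Computation.** The miner keeps track of exponentially many rule sets. Algorithm Surrogate can be run by rejection sampling from $\pi$, which also takes exponential time. We make no claim of practical efficiency.

**Fixed databases.** Suppose that a database has at least $3m^2$ transactions, and that $m$ distinct providers are contacted in random order. Their transactions are within total variation distance $1/6$ of independent draws from the database. Theorem 1 then gives the supports in that database with probability at least $2/3$.

**Association rules.** If $supp(A)\ge\theta\ge2\alpha$, the ratio of the estimates for $A\cup B$ and $A$ gives the confidence of $A\Rightarrow B$ within $4\alpha/\theta$. This needs only $w=1$, whatever the lengths of $A$ and $B$.

## 6 Final Remarks

Under per-item local privacy, guidance lets a miner recover all itemset supports, and all supports of rule sets of fixed width, from quasi-polynomially many providers. At sufficiently large constant width, every one-way protocol needs nearly exponentially many. This gives a worst-case justification for the two-way architecture proposed in [1].

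Our proofs leave three questions open. The first is whether the surrogate can be computed efficiently. The second is whether the width can grow like $\log n$, since Lemma 3 loses a factor $p^{-w}$. The third is whether a quasi-polynomial bound holds when the whole transaction is protected at a constant privacy level.
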